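# AN INTEGRAL TEST FOR THE VISITS OF WEIGHTED QUANTILE PROCESSES TO CONVEX SETS

Claude

*Autonomous unpublished manuscript*

A single series is shown to decide whether the truncated uniform quantile process visits a sequence of convex sets infinitely often. The sets may have any shape. They must be nearly nested and not too thin, and their Gaussian probabilities must remain above a power of $1/\log n$ when the sets are shrunk by a fixed factor. Under a doubling condition on small ball probabilities, this gives an exact test for the speed of approach to each limit point in the weighted functional law of the iterated logarithm. It also determines the lower class of the one-sided Kolmogorov–Smirnov statistic. The main step is a dimension-free, two-sided estimate of the Gaussian capacity of a convex set, valid under a dilation condition that cannot be omitted.

*Key words and phrases.* Quantile process, lower classes, integral test, Gaussian capacity, convex sets.

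**1. Introduction and statements of results.** Denote by $U_{1,n}\le\dots\le U_{n,n}$ the ordered values of the first $n$ terms of an independent uniform $(0,1)$ sequence, and put

$$\beta_n(s)=n^{1/2}(U_{\lceil ns\rceil,n}-s),\qquad 0<s<1 .$$

The truncated quantile process $\tilde\beta_n$ is $\beta_n$ multiplied by the indicator of $[1/(n+1),n/(n+1)]$. Set $l_n=\log\log(n\vee3)$. Let $B$ be a Brownian bridge, with law $\gamma$. Its Cameron–Martin space $H$ consists of the absolutely continuous $f$ with $f(0)=f(1)=0$ and $|f|_H^2=\int (f')^2<\infty$. We write $\mathcal F$ for the closed unit ball of $H$.

Einmahl and Mason (EM) (1988) determined how large weighted versions of $\tilde\beta_n$ become with probability 1 (wp 1). They also showed that $\mathcal F$ is the limit set of $\tilde\beta_n/(2l_n)^{1/2}$ in a wide range of weighted norms. We study the finer question of which sets are visited infinitely often (i.o.). It includes asking how small a norm of $\tilde\beta_n$ can be, how closely a given limit point is approached, and how nearly the process can stay on one side of zero. In each case the sets are convex, and one criterion will cover them all.

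Fix $a>0$ and put

$$\sigma(s)=(s(1-s))^{1/2},\qquad w_a=\sigma\,(\log(1/\sigma))^a .$$

Let $\mathbb B_a$ be the space of functions on $(0,1)$ with $\|x\|=\sup|x|/w_a<\infty$, and $\mathcal U$ its closed unit ball. For a closed set $K$ define

$$J(K)=\int_0^1\frac{2r\,dr}{\gamma(K+r\mathcal F)}\in[1,\infty].\tag{1.1}$$

THEOREM 1. *Let $K_n$ be closed convex subsets of $\mathbb B_a$. Suppose there are constants $A,c>0$, $0\le b<a\wedge c$ and $\theta>1$, and points $x_n\in H$ with $|x_n|_H^2\le Al_n$, such that for all large $n$,*

$$K_m\subset K_n+(\log n)^{-c}\,\mathcal U,\qquad n\le m\le 9n,\tag{1.2}$$

$$K_n\supset x_n+(\log n)^{-b}\,\mathcal U,\tag{1.3}$$

$$\gamma(K_n/\theta)\ge(\log n)^{-A}.\tag{1.4}$$

*Then*

$$P(\tilde\beta_n\in K_n\ \text{i.o.})=\begin{cases}0,&\text{if }\ \sum_n \dfrac1{nJ(K_n)}<\infty,\\[2mm] 1,&\text{otherwise.}\end{cases}\tag{1.5}$$

Every decreasing sequence of sets satisfies (1.2). For a half-space at a large distance $z$ in $H$, one has $1/J\asymp ze^{-z^2/2}$, which gives the Kolmogorov–Erdős series. If $d\ge3$ fixed coordinates are confined to $[-\varepsilon,\varepsilon]$, then $1/J\asymp\varepsilon^{d-2}$, which gives the Dvoretzky–Erdős series.

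For balls, the hypotheses reduce to a condition on the norm alone.

THEOREM 2. *Let $N$ be a continuous seminorm on $\mathbb B_a$, and put $\Psi(\varepsilon)=-\log P(N(B)\le\varepsilon)$. Assume that, as $\varepsilon\downarrow0$,*

$$\Psi(\varepsilon)=O(\Psi(2\varepsilon))\qquad\text{and}\qquad \Psi(\varepsilon)/\log(1/\varepsilon)\to\infty.\tag{1.6}$$

*Then for every $f\in H$ and every positive nonincreasing sequence $\varepsilon_n$, the test* (1.5) *holds for*

$$K_n=\{x:N(x-(2l_n)^{1/2}f)\le\varepsilon_n\}.$$

No asymptotic formula for $\Psi$ is required, and the boundary points $|f|_H=1$ are included. The next two theorems evaluate the series for weighted suprema.

THEOREM 3. *Let $q$ be continuous on $(0,1)$, with $\inf q/w_a>0$ for some $a>1/2$. Let $f\in H$, and let $\varepsilon_n$ be nonincreasing with $\varepsilon_n\asymp l_n^{-1/2}$. Then*

$$P\big(\sup|\tilde\beta_n-(2l_n)^{1/2}f|/q\le\varepsilon_n\ \text{i.o.}\big)$$

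*is $0$ or $1$ according as the series*

$$\sum_n\frac{l_n^3}{n}\,P\big(\sup|B-(2l_n)^{1/2}f|/q\le\varepsilon_n\big)\tag{1.7}$$

*converges or diverges. In particular, if $|f|_H<1$, then wp* 1,

$$\liminf_{n\to\infty}\,l_n\sup\frac{|(2l_n)^{-1/2}\tilde\beta_n-f|}{q}=\frac\pi4\left(\frac{\int_0^1q^{-2}}{1-|f|_H^2}\right)^{1/2}.\tag{1.8}$$

THEOREM 4. *Let $0<\nu\le1/2$ and $\varepsilon_n\downarrow0$. Then*

$$P\Big(\sup_{0<s<1}\tilde\beta_n(s)/(s(1-s))^{1/2-\nu}\le\varepsilon_n\ \text{i.o.}\Big)$$

*is $0$ or $1$ according as the series*

$$\sum_n n^{-1}\varepsilon_n^{1/\nu}(\log\varepsilon_n)^2\tag{1.9}$$

*converges or diverges.*

Smirnov's one-sided statistic $D_n=\max_k(U_{k,n}-(k-1)/n)$ satisfies $|n^{1/2}D_n-\sup\tilde\beta_n|\le n^{-1/2}$. The lower class of $n^{1/2}D_n$ is therefore given by (1.9) with $\nu=1/2$. For example, wp 1,

$$\liminf_{n\to\infty}(n\log n)^{1/2}l_n^{\eta}D_n=\begin{cases}0,&\eta\le3/2,\\ \infty,&\eta>3/2.\end{cases}$$

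Theorem 1 rests on an inequality for general Gaussian measures. Let $\gamma$ now be any centered Gaussian law on a separable Banach space $\mathbb E$, with $H$, $\mathcal F$ and $J$ defined accordingly. Let $W$ be the Brownian motion in $\mathbb E$ for which $W(1)$ has law $\gamma$. Then $Z(t)=e^{-t}W(e^{2t})$ is the stationary Ornstein–Uhlenbeck process. The quantity

$$p(K)=P(Z(t)\in K\text{ for some }0\le t\le1)$$

agrees with the Gaussian capacity of $K$ up to absolute constants.

THEOREM 5. *Let $K\subset\mathbb E$ be closed.*

(I) *We have $p(K)\le22/J(K)$.*

(II) *Suppose that $K$ is convex, that $\gamma(K)>0$, and that for some $A\ge0$ and $L>0$,*

$$\gamma(\lambda K)\le\gamma(K)\,e^{AL(\lambda-1)},\qquad\lambda\ge1.\tag{1.10}$$

*Then*

$$p(K)\ge\frac1{12\,(e^L+e^{10+5A}J(K))}.$$

*In particular, if* (1.10) *holds with $L=1+\log J(K)$, then $p(K)\asymp1/J(K)$, with constants that depend only on $A$.*

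REMARK 1. Condition (1.10) cannot be omitted. After the proof of Theorem 5 we give polyhedra for which $p(K)J(K)$ is arbitrarily small. Theorem 2 covers neither the standardized process, with weight $\sigma$, nor those weights of EM that exceed $\sigma$ only by iterated logarithms.

REMARK 2. The proofs of Theorems 1 and 2 use the quantile process only through the approximation (2.10). Both theorems therefore hold for $n^{-1/2}W(n)$ in any separable Banach space, with the restriction $b<a$ deleted. This gives an infinite-dimensional Dvoretzky–Erdős test for every norm satisfying (1.6). For $\tilde\beta_n$, it is Theorem 2 of EM that allows every $a>0$ in (2.10).

REMARK 3. Constants in lower limit laws for empirical processes go back to Mogulskii (1979). For weighted norms see Csáki (1994) and Berthet and Shi (2000). For shifted Gaussian balls see Csáki (1980), de Acosta (1983) and Kuelbs, Li and Talagrand (1994). Formula (1.8) belongs to this line of work, while the test (1.7) is the new part of Theorem 3. Lower limits for the Kiefer process were studied by Csáki and Shi (1998), and rates of escape in infinite dimensions by Erickson (1980) and Cox (1982).

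The closest predecessors of Theorem 5 known to us concern particular sets. Albin (1996) treated Hilbert norms. For Wiener measure, Khoshnevisan, Levin and Méndez-Hernández (2008) showed that the capacity of the centered supremum norm ball of radius $\varepsilon$ is of order $\varepsilon^{-6}$ times its probability. This corresponds to the factor $l_n^3$ in (1.7). Csáki, Khoshnevisan and Shi (1999) found the capacity of $\{\sup x\le\varepsilon\}$ up to logarithmic factors. Its exact order is $\varepsilon(\log\varepsilon)^2$, as we note after the proof of Theorem 4.

Part (I) of Theorem 5 is the parallel set method of Pólya and Szegő (1951), and the second moment method is standard. The main new point is that convexity forces these two bounds to meet, through Lemma 2.

**2. Proofs of the theorems.** We first list the known results that will be used. The letter $C$ denotes positive constants that may change from line to line. The vector $Y$ has law $\gamma$, $\nabla$ is the gradient along $H$, and $W^{1,2}$ is the corresponding Sobolev space.

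FACT 1 [see Bogachev (1998) and, for (i), Feyel and Üstünel (2000)].

(i) *If $0<\vartheta<1$ and nonnegative Borel functions satisfy $g_0(\vartheta x+(1-\vartheta)y)\ge g_1(x)^\vartheta g_2(y)^{1-\vartheta}$ for all $x,y$, then $\int g_0\,d\gamma\ge(\int g_1\,d\gamma)^\vartheta(\int g_2\,d\gamma)^{1-\vartheta}$. In particular, $\gamma$ is log-concave.*

(ii) *For $h\in H$, the law of $Y+h$ has $\gamma$-density $\exp(\hat h-|h|_H^2/2)$, where $\hat h$ is the linear functional associated with $h$. Hence $\gamma(M+h)\ge\gamma(M)^2e^{-|h|_H^2}$ for Borel $M$. If $M$ is symmetric and convex, then*

$$e^{-|h|_H^2/2}\gamma(M)\le\gamma(M+h)\le\gamma(M).$$

(iii) *For $g\in W^{1,2}$, $\ \int g^2\log(g^2/\!\int g^2d\gamma)\,d\gamma\le2\int|\nabla g|_H^2\,d\gamma$.*

FACT 2 [Fukushima (1984); see also Ma and Röckner (1992)]. *Let $G$ be open, and let $T_G$ be its hitting time by $Z$. If $g\in W^{1,2}$ and $g\ge1$ on $G$, then*

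$$Ee^{-T_G}\le\int(g^2+|\nabla g|_H^2)\,d\gamma.$$

*A bounded measurable function that is $1$-Lipschitz along $H$ belongs to $W^{1,2}$, and its gradient has norm at most $1$.*

FACT 3 [Csörgő and Révész (1981)]. *On a suitable probability space there is a Kiefer process $W$, that is, a Brownian motion with $W(1)$ distributed as $B$, such that $\sup|\beta_n-n^{-1/2}W(n)|=O(n^{-1/4}\log n)$ wp* 1.

FACT 4 [EM, Theorem 2(I), and symmetry]. *We have $\sup|\tilde\beta_n|/\sigma=O(l_n)$ wp* 1.

FACT 5 [Slepian (1962), Royen (2014)]. *Let $X$ be a continuous centered Gaussian process. Then $P(\bigcap E_i)\ge\prod P(E_i)$ for countably many events in either of these cases:*

(i) *$E_i=\{X\le g_i\text{ on }T_i\}$, and the covariance of $X$ is nonnegative;*

(ii) *$E_i=\{|X|\le g_i\text{ on }T_i\}$.*

FACT 6 [Mogulskii (1974), Uchiyama (1980)].

(i) *If $q$ is positive and continuous on a compact interval $I\subset(0,1)$, then $\varepsilon^2\log P(|B|\le\varepsilon q\text{ on }I)\to-(\pi^2/8)\int_Iq^{-2}$ as $\varepsilon\downarrow0$.*

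(ii) *For a real Wiener process $w$ and $0\le\alpha<1/2$, $\ P(w(t)\le1+t^\alpha\text{ for all }t\le T)=O(T^{-1/2})$.*

Theorem 5 is proved first, followed by Theorems 1–4 in order. When $K$ is understood, we write $v(r)=\gamma(K+r\mathcal F)$. Since $v$ is nondecreasing,

$$J(K)\ge r^2/v(r),\qquad0<r\le1.\tag{2.1}$$

PROOF OF THEOREM 5, PART (I). The set $\mathcal F$ is compact, so $K+r\mathcal F$ is closed. By monotone convergence, the values of $J$ on the open $\delta$-neighborhoods of $K$ increase to $J(K)$ as $\delta\downarrow0$. It is thus enough to treat an open set $G$. We may assume $\gamma(G)>0$, since otherwise $G$ misses the support of $\gamma$ and $p(G)=0$.

Let $v$ and $J$ refer to $G$, and put

$$d(x)=1\wedge\inf\{|h|_H:x-h\in G\},\qquad\phi(r)=\int_r^1\frac{dy}{v(y)},\qquad\psi(r)=\int_r^1\phi(y)\,dy.$$

Then $\psi\le\phi$ and $\psi(0)=J/2$. Also $\gamma(d\le r)=v(r)$ for almost all $r\in(0,1)$, so

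$$\int\phi(d)^2\,d\gamma=\int_0^1\frac{2\phi(r)}{v(r)}\,\gamma(d\le r)\,dr=J.$$

Fact 2, applied to $g=\psi(d)/\psi(0)$, gives $p(G)\le e\cdot2J/(J/2)^2\le22/J$. □

PROOF OF THEOREM 5, PART (II). We need two lemmas.

LEMMA 1. *Let $M$ be closed and convex. For $0\le t\le1/3$,*

$$\gamma(e^tM)\ge\gamma(M)^{1+3t}.\tag{2.2}$$

*If $\theta>1$ and $\gamma(M/\theta)>0$, then for $\lambda\ge1$,*

$$\gamma(\lambda M)\le\gamma(M)\,\gamma(M/\theta)^{-\theta(\lambda-1)/(\theta-1)}.\tag{2.3}$$

PROOF. By Fact 1(i), the nonpositive function $\log\gamma(\lambda M)$ is concave in $\lambda>0$. Comparing its slopes on $[1/\theta,1]$ and $[1,\lambda]$ gives (2.3).

Let $Y'$ be an independent copy of $Y$. If $Y$ and $Y'$ lie in $M$, then $(Y+Y')/2^{1/2}\in2^{1/2}M$. Hence $\gamma(2^{1/2}M)\ge\gamma(M)^2$. Now (2.2) follows by concavity, because $(e^t-1)/(2^{1/2}-1)\le3t\le1$. □

For $t>0$, put $\rho=e^{-t}$, $\bar\rho=(1-\rho^2)^{1/2}$ and $g_t(x)=P(\rho x+\bar\rho Y\in K)$. Define

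$$Q(t)=\int g_t^2\,d\gamma=P(Z(0)\in K,\ Z(2t)\in K),\qquad R(t)=\frac{Q(t)}{\gamma(K)^2}\ge1.$$

By the spectral theorem, $Q$ is smooth and nonincreasing, and

$$D(t):=-\frac{tR'(t)}{R(t)}=\frac{2t\int|\nabla g_t|_H^2\,d\gamma}{Q(t)}.$$

The time that $Z$ spends in $K$ during $[0,2/3]$ has mean $\frac23\gamma(K)$. Its second moment is at most $\frac83\int_0^{1/3}Q$. The Cauchy–Schwarz inequality therefore gives

$$p(K)\ge\Big(6\int_0^{1/3}R(t)\,dt\Big)^{-1}.\tag{2.4}$$

The next lemma compares $Q(t)$ with the measure of a parallel set. The comparison is poor only where $Q$ is decreasing quickly.

LEMMA 2. *Let $K$ be closed and convex, with $\gamma(K)>0$. For $0<t\le1/3$ there is a $\lambda\in[1,e^t]$ such that*

$$Q(t)\,v(t^{1/2})^{1+3t}\le\gamma(\lambda K)^2\exp\big(1+2D(t)^{1/2}\big).\tag{2.5}$$

PROOF. Write $g=g_t$. By Fact 1(ii), for $h\in H$,

$$g(y+h)=E\Big[1_K(\rho y+\bar\rho Y)\exp\Big(\frac\rho{\bar\rho}\hat h(Y)-\frac{\rho^2}{2\bar\rho^2}|h|_H^2\Big)\Big].$$

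In particular, $\langle\nabla g(y),h\rangle=(\rho/\bar\rho)E[1_K(\rho y+\bar\rho Y)\hat h(Y)]$. Suppose $g(y)>0$, and apply Jensen's inequality conditionally on $\rho y+\bar\rho Y\in K$. Since $\rho^2\ge1/2$ and $\bar\rho^2\ge t$, we obtain, whenever $\rho|h|_H\le t^{1/2}$,

$$g(y+h)\ge g_*(y):=g(y)\exp\Big(-(2t)^{1/2}\frac{|\nabla g(y)|_H}{g(y)}-\frac12\Big).\tag{2.6}$$

Set $g_*=0$ where $g=0$. Jensen's inequality for the probability measure $g^2d\gamma/Q(t)$, followed by the Cauchy–Schwarz inequality, shows that

$$\int g_*^2\,d\gamma\ge Q(t)\exp\big(-1-2D(t)^{1/2}\big).\tag{2.7}$$

Let $M=K+t^{1/2}\mathcal F$, and take $x\in e^tM$. Then $\rho x=k+\rho h$ with $k\in K$ and $\rho|h|_H\le t^{1/2}$. If the point $\rho(y+h)+\bar\rho Y$ lies in $K$, so does its average with $k$. That average is

$$\rho\,\frac{x+y}2+\frac{\bar\rho}2\,Y.$$

Put $g_0(z)=P(\rho z+\bar\rho Y/2\in K)$. By (2.6), for all $x$ and $y$,

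$$g_0\Big(\frac{x+y}2\Big)\ge1_{e^tM}(x)\,g_*(y).$$

Fact 1(i) now gives

$$\Big(\int g_0\,d\gamma\Big)^2\ge\gamma(e^tM)\int g_*^2\,d\gamma.$$

Finally, $\int g_0\,d\gamma=\gamma(\lambda K)$ with $\lambda=(\rho^2+\bar\rho^2/4)^{-1/2}\in[1,e^t]$. Inserting (2.2) and (2.7) proves (2.5). □

We return to part (II). By Jensen's inequality, the left side of Fact 1(iii), for $g=g_t$, is at least $Q(t)\log R(t)$. Thus

$$D(t)\ge t\log R(t).\tag{2.8}$$

Consider $t\le1/3$ with $D(t)\le2$ and $R(t)>e^L$. By (2.8), $t<2/L$ and $R(t)^{3t}\le e^6$. Since $e^t-1\le1.2t$, (1.10) and (2.5) give

$$R(t)\,v(t^{1/2})^{1+3t}\le e^{4+5A}.$$

For such $t$, therefore,

$$R(t)\le R(t)^{3t}R(t)^{1/(1+3t)}\le e^{10+5A}/v(t^{1/2}).$$

If instead $D(t)>2$, then $R(t)\le-tR'(t)/2$. In all cases,

$$R(t)\le e^L+\frac{e^{10+5A}}{v(t^{1/2})}-\frac{tR'(t)}2,\qquad0<t\le1/3.\tag{2.9}$$

The function $R$ is bounded, and integration by parts gives $-\int_0^{1/3}tR'\le\int_0^{1/3}R$. Integrating (2.9) yields

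$$\int_0^{1/3}R\le2\big(e^L+e^{10+5A}J(K)\big).$$

Together with (2.4), this proves the theorem. □

PROOF OF THE CLAIM IN REMARK 1. Let $\gamma$ be the standard normal law on $\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$. Define $u$ by $k\gamma(x_1>u)=1$, and let $y=(\log u)^{1/2}$. For fixed $z>1$, put

$$K=\Big\{\max_{i\ge1}x_i\le u+y(x_0-z)/u\Big\}.$$

As $k\to\infty$, we have $k\gamma(x_1>u-jy/u)\sim e^{jy}$ for each fixed real $j$. It follows that $\gamma(K)\to\gamma(x_0>z)>0$.

When $x_0\ge0$, the squared distance from $x$ to $K$ is at most $\sum_{i\ge1}(x_i-u+yz/u)_+^2$. This sum has mean $O(e^{yz}/u^2)\to0$. Hence $\liminf v(r)\ge1/2$ for each $r>0$, and $\limsup J(K)\le2$.

On the other hand, $K\subset\{x_0\ge z-1\}\cup K'$, where $K'=\{\max_{i\ge1}x_i\le u-y/u\}$. Part (I) and (2.1), with $r=1/u$, give

$$p(K')\le22u^2\exp(-e^y/C)\to0.$$

So $\limsup p(K)\le p(\{x_0\ge z-1\})$, which tends to $0$ as $z\to\infty$. □

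PROOF OF THEOREM 1. The bridge takes its values in the separable space $\mathbb E_a$ of continuous $x\in\mathbb B_a$ for which $x/w_a$ vanishes at both ends. Theorem 5 is applied to the intersections of our sets with $\mathbb E_a$.

LEMMA 3. *On the space of Fact* 3, *for every $0<c<a$, wp* 1,

$$\sup_{n-1\le y\le n}\|\tilde\beta_n-y^{-1/2}W(y)\|=o((\log n)^{-c}).\tag{2.10}$$

PROOF. Gaussian tail bounds and the Borel–Cantelli lemma show that replacing $y$ by $n$ costs $O((n^{-1}\log n)^{1/2})$. On $[n^{-1/4},1-n^{-1/4}]$, Fact 3 bounds the weighted difference by $O(n^{-1/8}\log n)$.

Outside that interval, $\log(1/\sigma)\ge(\log n)/8$. There Fact 4 gives $|\tilde\beta_n|/w_a=O(l_n(\log n)^{-a})$. Choose $0<a'<a-c$. The law of the iterated logarithm for $W$ in $\mathbb E_{a'}$ gives, on the same set,

$$n^{-1/2}|W(n)|/w_a=O(l_n^{1/2}(\log n)^{a'-a}).\qquad\square$$

Decreasing $c$ if necessary, assume $b<c<a$. Put

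$$\delta_n=(\log n)^{-c},\qquad\eta_n=(\log n)^{b-c},\qquad J_n=J(K_n),\qquad K_n(\lambda)=x_n+\lambda(K_n-x_n).$$

Convexity and (1.3) imply

$$K_n(\lambda)+j\delta_n\mathcal U\subset K_n(\lambda+j\eta_n),\qquad\lambda,j>0.\tag{2.11}$$

LEMMA 4. *Fix $\delta>0$. For all large $n$,*

$$|\log J(K_n(\lambda))-\log J_n|\le Cl_n|\lambda-1|,\qquad\lambda\ge\theta^{-1/2},\tag{2.12}$$

$$p(K_n(\lambda))\ge\frac{1}{C\{J(K_n(\lambda))+(\log n)^\delta\}},\qquad\theta^{-1/2}\le\lambda\le1.\tag{2.13}$$

PROOF. By (1.4) and Fact 1(ii),

$$\gamma(K_n/\theta+yx_n)\ge e^{-3Al_n},\qquad0\le y\le1.\tag{2.14}$$

This applies to $K_n(1/\theta)$. Thus, for each $r$, the concave function $\lambda\mapsto\log\gamma(K_n(\lambda)+r\mathcal F)$ has values in $[-3Al_n,0]$ on $[1/\theta,\infty)$. It is consequently $Cl_n$-Lipschitz on $[\theta^{-1/2},\infty)$, which proves (2.12).

For $\theta^{-1/2}\le\lambda\le1$, (2.14) also applies to $K_n(\lambda)/(\lambda\theta)$, and $\lambda\theta\ge\theta^{1/2}$. By (2.3), $K_n(\lambda)$ satisfies (1.10) with $L=\delta l_n$ and a constant independent of $n$. Theorem 5(II) gives (2.13). □

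From (1.2), (2.11) and (2.12),

$$J_m\ge J_n\exp(-Cl_n\eta_n),\qquad n\le m\le9n.\tag{2.15}$$

Let $n_j=\lceil e^{2j}\rceil$. Since $l_n\eta_n\to0$, the series in (1.5) converges if and only if $\sum_j1/J_{n_j}$ does.

*Convergence.* Suppose that $\tilde\beta_n\in K_n$, where $n_j\le n<n_{j+1}$ and $j$ is large. By (1.2), (2.10) and (2.11), $Z$ visits $K_{n_j}(1+2\eta_{n_j})$ during $[j,j+1]$. By Theorem 5(I) and (2.12), such a visit has probability at most $C/J_{n_j}$. The Borel–Cantelli lemma finishes this case.

*Divergence.* Put $m=n_{j+1}$ and $M_j=K_m(1-3\eta_m)$. For large $j$ and $n_j\le n\le m$,

$$M_j+3\delta_m\mathcal U\subset K_m\subset K_n+2\delta_m\mathcal U.$$

Since $K_n$ is closed and convex, separation by linear functionals allows us to cancel $2\delta_m\mathcal U$. Hence $M_j+\delta_m\mathcal U\subset K_n$. Let $E_j$ be the event that $Z$ visits $M_j$ during $[j,j+1]$. In view of (2.10), it suffices to prove $P(E_j\text{ i.o.})=1$.

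Choose $0<2\delta<1\wedge(c-b)$. By Lemma 4,

$$P(E_{j-1})\ge C^{-1}(J_{n_j}+j^\delta)^{-1}.$$

If $J_{n_j}\ge j^\delta$ eventually, these probabilities have a divergent sum. Otherwise $J_{n_j}<j^\delta$ for infinitely many $j$. For such $j$, (2.15) gives $J_{n_i}\le Cj^\delta$ whenever $j-j^{2\delta}\le i\le j$. These indices contribute at least $j^\delta/C$, so the sum again diverges.

The Ornstein–Uhlenbeck semigroup contracts centered functions in $L^2(\gamma)$ by the factor $e^{-t}$. The Markov property therefore gives

$$|\operatorname{Cov}(1_{E_i},1_{E_j})|\le e^{1-|i-j|}(P(E_i)P(E_j))^{1/2}.$$

So the variance of each partial sum of $\sum1_{E_j}$ is at most $C$ times its mean. By Chebyshev's inequality, $\sum1_{E_j}=\infty$ wp 1. □

PROOF OF THEOREM 2. The function $\Psi$ is finite, convex and nonincreasing. For large $n$ define $\varepsilon_n^*$ by $\Psi(2\varepsilon_n^*)=3l_n$. This sequence decreases. By (1.6),

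$$\varepsilon_n^*=(\log n)^{-o(1)},\qquad\Psi(\varepsilon_n^*/2)=O(l_n).$$

Suppose first that $\varepsilon_n\ge\varepsilon_n^*$. Then (1.2) holds with $c=1$, and (1.3) holds with $x_n=(2l_n)^{1/2}f$ and any $0<b<a\wedge1$. Fact 1(ii) gives (1.4) with $\theta=2$. So Theorem 1 applies.

For $\varepsilon_n=\varepsilon_n^*$ the series converges. Indeed $N\le C$ on $\mathcal F$, so (2.1) with $r=\varepsilon_n^*/C$ and Fact 1(ii) give

$$1/J(K_n)\le r^{-2}e^{-\Psi(2\varepsilon_n^*)}=(\log n)^{-3+o(1)}.$$

Consequently, replacing an arbitrary $\varepsilon_n$ by $\varepsilon_n\vee\varepsilon_n^*$ changes neither the probability in (1.5) nor the convergence of the series. □

For Theorems 3 and 4 we must evaluate $J$ on bands. In the variable $u=\frac12\log(s/(1-s))$, the process $V(u)=B(s)/\sigma(s)$ is stationary and Markov, with covariance $e^{-|u-u'|}$. Write a band as $K=\{g_-\le V\le g_+\}$, where $g_-\equiv-\infty$ is allowed. For a compact interval $T$, $\lambda>0$ and $g\in C(T)$, put

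$$\Phi(\lambda,g)=\log P(\lambda g_-\le V\le\lambda g_++g1_T).$$

This function is concave, and it is nondecreasing in $g$. For the bands considered below it is bounded near $(1,0)$. The Hahn–Banach and Riesz theorems then provide a number $\kappa$ and a finite nonnegative measure $\mu$ on $T$ such that

$$\Phi(\lambda,g)\le\Phi(1,0)+\kappa(\lambda-1)+\int g\,d\mu.\tag{2.16}$$

In particular,

$$\kappa\le2\log\frac{\gamma(K)}{\gamma(K/2)},\qquad\Phi(1,g)-\Phi(1,0)\le\int g\,d\mu\le\Phi(1,0)-\Phi(1,-g).\tag{2.17}$$

LEMMA 5. *Suppose $T$ contains three intervals at distance at least $1$ from one another, each of $\mu$-measure at least $m>0$. Then*

$$J(K)\le C\{m^{-2}+(\kappa\vee1)^{3/2}m^{-3}\}/\gamma(K).$$

PROOF. Let $V'$ be an independent copy of $V$, and let $\rho_\pm=((1\pm e^{-2t})/2)^{1/2}$. In the present coordinates, $(Z(0),Z(2t))$ is distributed as $(\rho_+V+\rho_-V',\ \rho_+V-\rho_-V')$. If both components lie in $K$, then $g_-\le\rho_+V\le g_+-\rho_-|V'|$. For $t\le t_0:=1/(3(\kappa\vee1))$, (2.16) therefore gives

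$$Q(t)\le E\exp\Phi\big(1/\rho_+,-\rho_-|V'|/\rho_+\big)\le C\gamma(K)\,E\exp\Big(-(t/2)^{1/2}\int|V'|\,d\mu\Big).\tag{2.18}$$

Let $\xi$ be the $\mu$-average of $|V'|$ over one of the three intervals, $I$. Condition on $V'$ up to the end of the preceding interval, if there is one. Each $V'(u)$, $u\in I$, is then Gaussian with variance at least $1-e^{-2}$. If $\xi\le y$, then $|V'|\le2y$ on at least half of the $\mu$-mass of $I$. By Markov's inequality, the conditional probability of $\{\xi\le y\}$ is at most $Cy$. Hence the conditional mean of $e^{-z\xi}$ is at most $C/z$.

Using this three times in (2.18), we find

$$Q(t)\le C\gamma(K)\min\{1,(m^2t)^{-3/2}\},\qquad t\le t_0.$$

For $t>t_0$ we have $Q(t)\le Q(t_0)$. The lemma follows on integrating, since $J(K)\le132\int_0^{1/3}R$ by Theorem 5(I) and (2.4). □

PROOF OF THEOREM 3. We first check that, as $\varepsilon\downarrow0$,

$$\varepsilon^2\log P(|B|\le\varepsilon q)\to-\frac{\pi^2}8\int_0^1q^{-2}.\tag{2.19}$$

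Fact 6(i) deals with compact subintervals. On $[2^{-j-1},2^{-j}]$ we have $q\ge2^{-j/2}j^a/C$. By the standard bound $P(\sup_{s\le h}|B(s)|\le y)\ge e^{-Ch/y^2}$, the constraint on that interval has probability at least $\exp(-Cj^{-2a}\varepsilon^{-2})$. The same is true near $1$. Since $2a>1$, Fact 5(ii) gives (2.19). In particular, Theorem 2 applies to $N(x)=\sup|x|/q$.

Next, if $|h_n-(2l_n)^{1/2}f|_H=O(1)$, then

$$\log P(|B-h_n|\le\varepsilon_nq)=-l_n|f|_H^2-\frac{\pi^2}{8\varepsilon_n^2}\int_0^1q^{-2}+o(l_n).\tag{2.20}$$

The argument is that of de Acosta (1983). The lower bound follows from Fact 1(ii) and (2.19). For the upper bound, let $M=\{|x|\le\varepsilon_nq\}$. Choose a piecewise linear $f_0\in H$, and put $k_n=h_n-(2l_n)^{1/2}f_0$. The functional $\hat f_0$ is a finite combination of point values, so $(2l_n)^{1/2}\hat f_0$ is bounded on $M$, uniformly in $n$. By Fact 1(ii),

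$$\gamma(M+h_n)\le Ce^{-|h_n|_H^2/2}\int_Me^{-\hat k_n}\,d\gamma\le Ce^{(|k_n|_H^2-|h_n|_H^2)/2}\gamma(M).$$

Letting $f_0\to f$ in $H$ proves (2.20).

It remains to show that the bands $K_n$ of Theorem 2 satisfy

$$1/J(K_n)\asymp l_n^3\gamma(K_n).\tag{2.21}$$

Every $h\in\mathcal F$ has $|h|\le\sigma\le Cq$. Thus $K_n+r\mathcal F$ lies in the concentric band of radius $\varepsilon_n+Cr$. The logarithm of the probability of such a band is concave in the radius, and is at least $-Cl_n$ at radius $\varepsilon_n/2$. Hence

$$v(r)\le\gamma(K_n)\exp(Crl_n/\varepsilon_n).$$

Taking $r=l_n^{-3/2}$ in (2.1) gives the upper bound in (2.21).

For the lower bound, take $T=[0,5]$, and let $I$ be one of $[0,1]$, $[2,3]$, $[4,5]$. Fix a nonzero smooth $\chi$ with $0\le\chi\le1_I$. The band defining $\Phi(1,\varepsilon_n\chi)$ has center $(2l_n)^{1/2}f+\varepsilon_n\sigma\chi/2$ and weight $q+\sigma\chi/2$. By (2.17) and (2.20),

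$$\varepsilon_n\mu(I)\ge\frac{\pi^2}{8\varepsilon_n^2}\int_0^1\{q^{-2}-(q+\sigma\chi/2)^{-2}\}+o(l_n)\ge l_n/C.$$

The same two formulas give $\kappa\le Cl_n$. Lemma 5, with $m=l_n^{3/2}/C$, completes the proof of (2.21) and hence of the test.

To obtain (1.8), apply the test to $\varepsilon_n=yl_n^{-1/2}$ for each $y>0$, and use (2.20). □

PROOF OF THEOREM 4. For small $\varepsilon>0$, put

$$K=\{x\le\varepsilon\sigma^{1-2\nu}\},\qquad\tau=\varepsilon^{1/\nu},\qquad\ell=\log(1/\tau),\qquad T=[-\ell/2,\ell/2].$$

This is the band with $g_-\equiv-\infty$ and

$$g_+(u)=\varepsilon(2\cosh u)^{2\nu}\ge e^{2\nu(|u|-\ell/2)}.$$

Let $\zeta(y)=-\log P(\max_{[0,1]}V\le y)$. This function is finite, and it tends to $0$ at a Gaussian rate as $y\to\infty$. Applying Fact 5(i) to unit intervals gives

$$\log P(V\le g_+-1\text{ off }T)\ge-C,\qquad\log P(V\le y\text{ on }T)\ge-(\ell+1)\zeta(y).\tag{2.22}$$

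We claim that

$$\gamma(K)\asymp\tau.\tag{2.23}$$

On $T$ we have $\varepsilon\sigma^{1-2\nu}\ge\tau^{1/2}/2$. By Fact 5(i) and (2.22),

$$\gamma(K)\ge C^{-1}P(\sup B\le\tau^{1/2}/2)=C^{-1}(1-e^{-\tau/2}).$$

For the reverse inequality, consider the paths $B(s)$ and $B(1-s)$, $s\le1/3$. Their joint law has density at most $3^{1/2}$ with respect to the law of two independent Wiener processes. Brownian scaling by $\tau$ and Fact 6(ii) then give $\gamma(K)\le C\tau$.

We now estimate $J(K)$. The function $r\mapsto\log P(V\le g_++r)$ is concave. By (2.22) and Fact 5(i), it is at least $-C\ell$ at $r=-1$. Since $K+r\mathcal F\subset\{V\le g_++r\}$, it follows that $v(r)\le\gamma(K)e^{C\ell r}$. Taking $r=1/\ell$ in (2.1) gives $1/J(K)\le C\ell^2\tau$.

For the opposite bound we use Lemma 5. By (2.17) and (2.23), $\kappa\le C$. Fix $y>0$ with $\zeta(y)\le1/4$. For small $\varepsilon$, (2.17), (2.22) and (2.23) show that

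$$y\mu(T)\ge\Phi(1,y)-\Phi(1,0)\ge\ell/2.$$

Given a unit interval $I$, let $I'$ be the concentric interval of length $3$, and choose a continuous $\chi$ with $1_I\le\chi\le1_{I'}$. Since $g_+\ge0$, (2.17) and Fact 5(i) give

$$\mu(I)\le\Phi(1,0)-\Phi(1,-\chi)\le-\log P(V\le-1\text{ on }I')\le C.$$

Thus $\mu$ has total mass at least $\ell/C$, and bounded mass on every unit interval. We can therefore find three intervals as in Lemma 5, with $m=\ell/C$. This proves

$$1/J(K)\asymp\ell^2\tau\asymp\varepsilon^{1/\nu}(\log\varepsilon)^2.\tag{2.24}$$

If $\varepsilon_n\ge1/\log n$, the corresponding sets $K_n$ satisfy the hypotheses of Theorem 1 with $a=c=3$, $b=2$, $x_n=0$ and $\theta=2$. The assertion then follows from (2.24). The series (1.9) converges for $\varepsilon_n=1/\log n$, so a general sequence may be replaced by $\varepsilon_n\vee(1/\log n)$. □

Finally, consider Wiener measure on $C[0,1]$ and $K=\{\sup x\le\varepsilon\}$. Here $\gamma(K)\asymp\varepsilon$ by the reflection principle. The estimates of $J$ just made apply to $V(u)=e^{-u}w(e^{2u})$, $u\le0$, with $g_+(u)=\varepsilon e^{-u}$ and $T=[\log\varepsilon,0]$. Condition (1.10) holds with $L=1$, because $\kappa\le C$. Theorem 5 therefore gives $p(K)\asymp\varepsilon(\log\varepsilon)^2$, as stated in Remark 3.
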